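# Density estimation under linear constraints: a sharp computational gap from one-way functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper deals with the estimation of a density known to satisfy $m$ linear constraints. The usual method projects a free estimate on the constraints. We ask how much more can be extracted from them in polynomial time. On a finite set, whatever the constraints, the empirical distribution of $n$ observations is minimax in $L^1$ up to a universal factor and an additive term $2\sqrt{(m+1)/n}$. Assuming that one-way functions exist, we prove that the exponent of $m$ cannot be improved by any efficient estimator. For fixed $\varepsilon,\delta>0$ and large $m$, we build $m$ constraints under which $m^{\delta}$ observations suffice for an error $\varepsilon$, while with $m^{1-\delta}$ observations no efficient estimator asymptotically beats a fixed guess. This holds even after unlimited preprocessing of the constraints. In its average-case form, the statement is equivalent to the existence of one-way functions. Under the same assumption, for $s$-Hölder densities in dimension $d$, suitable constraints depending on the accuracy $\eta$ reduce the required sample size to $\eta^{-2-\delta}$. Efficient estimators still need $\eta^{-2-d/s+\delta}$ observations, which is nearly what a kernel estimator needs without any constraint.

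## 1. INTRODUCTION

Prior knowledge of a density, such as its support, moments or quantiles, takes the form of linear constraints $\int gf_i=d_i$. Musso and Oudjane [1] impose such constraints by projecting a kernel estimate $\hat f$ in $L^2$. When suitable multipliers exist, the projection is $(\hat f-\sum\alpha_if_i)^+$. Related corrections appear in [2], [3]. Projection never increases the $L^2$ error, but it may use only a small part of the information carried by the constraints. Is there a feasible method which uses all of it?

Convexity gives some reason for hope. The minimax rate over bounded convex classes of densities is known [4], although the estimator attaining it is not meant to be computed. A single linear functional can be estimated almost optimally by convex programming [5]. In the Gaussian sequence model, projection can be far from optimal [6], but efficient near-minimax estimators exist for many symmetric convex bodies [7].

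The closest negative result that we know is in [7, Appendix G]. It concerns the Gaussian model and a convex body accessed through its gauge, and it relies on the low-degree conjecture for planted submatrices. It is also known that computing the best truncated series estimator on a polytope is NP-hard [8]. Gaps in sample size were derived from one-way functions in [9], [10], for classes of Boolean functions with no convexity requirement.

We determine here the exponent of the worst-case cost of efficiency under explicitly listed linear constraints.

- On a finite set, $O(m/\varepsilon^2)$ additional observations always let an efficient estimator match an optimal $L^1$ error $\varepsilon$, up to a universal factor (Theorem 3.1).
- If one-way functions exist, $m^{1-\delta}$ observations can be useless to efficient estimators although $m^\delta$ suffice. Conversely, such a gap for an efficiently samplable prior implies that one-way functions exist (Theorem 4.2).
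- If one-way functions exist, the projected kernel estimator has the best sample size exponent available to efficient methods, even under certain constraints which make the problem nearly parametric at the prescribed accuracy (Theorem 4.3).

The hard constraints are built for the purpose, so these results say nothing against a few ordinary moments or quantiles. The polynomial gaps are gaps in sample size. At a fixed sample size, the ratio of risks that we obtain is an arbitrarily large constant.

## 2. GENERAL FRAMEWORK

### 2.1 Motivation

A pseudorandom table of $N$ signs is determined by a short key, but it cannot be learned efficiently. Three difficulties arise if such tables are to be described by linear constraints.

- *Recognition.* Membership in an explicit polytope is easy to test. The complete table must therefore be recognizable, while $N^{1-\delta}$ random entries must look random. We place in the table a proof of its own origin, split into shares as in zero-knowledge proofs [11].
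- *Circularity.* A key cannot safely hide a proof about itself. We use layers with independent keys, each hiding the proofs for the layers below it.
- *Fractional solutions.* The whole polytope must have small entropy, including its unintended points. We use a Sherali–Adams system [12], correlation rounding [13], [14], and products of many different lengths. High-dimensional expanders, used in the spirit of [15], [16], keep the number of constraints linear.

### 2.2 General formulation

We observe $n$ i.i.d. variables whose density belongs to the nonempty set
$$S=\Big\{g\in\mathcal F \;\Big|\; \int gf_i=d_i\ \text{ for } i=1,\dots,m\Big\}.\tag{1}$$

In the *discrete case*, $\mathcal F$ is the set of probability vectors on a finite set, and
$$R_n(S)=\inf_{\hat p}\sup_{p\in S}\mathbb E\|\hat p-p\|_1 .$$

In the *smooth case*, $\mathcal F$ is the set of densities on $\mathbb R^d$ supported in $[0,1]^d$ whose derivatives of order $\ell=\lceil s\rceil-1$ are Hölder with exponent $s-\ell$ and constant $H$. Norms are taken on $[0,1]^d$, so that $\|\cdot\|_1\le\|\cdot\|_2$.

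An estimator is *efficient* if it is computed by Boolean circuits, possibly randomized, of size polynomial in the size parameter ($m$ or $1/\eta$). The circuit reads binary digits of the observations and of a point $x$, and returns $\hat f(x)$. It may depend on $S$ in any way, which allows unlimited preprocessing. Its output need not lie in $S$.

A *one-way function* is a family of functions computed by polynomial-size circuits, which no polynomial-size circuits invert with non-negligible probability on the image of a random input.

### 2.3 Known tools

**(T1) Pseudorandom functions and commitments** [17], [18], [19]. If one-way functions exist, then the following are computed by circuits of size $\mathrm{poly}(k)$.

- Functions $F_u$, $u\in\{0,1\}^k$, with $k$-bit inputs and outputs of any prescribed polynomial length. For uniform $u$, polynomial-size circuits with oracle access have negligible advantage in distinguishing $F_u$ from a random function.
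- A map $\mathrm{Com}(u;\rho)$, $\rho\in\{0,1\}^{k^2}$, whose value determines $u$. For every $u$ and uniform $\rho$, polynomial-size circuits have negligible advantage in distinguishing $\mathrm{Com}(u;\rho)$ from $\mathrm{Com}(0;\rho)$. This is Naor's scheme with a suitable first message fixed.

**(T2) Assignment testers** [20]. There are constants $q,\alpha>0$ such that any circuit can be turned, in polynomial time, into a list of *tests*. Each test reads $q$ bits among the inputs and some auxiliary variables. From an accepted input one computes, in polynomial time, auxiliary values passing all tests. If an input is at relative Hamming distance $x$ from the accepted inputs, any auxiliary values fail at least a fraction $\alpha x$ of the tests.

**(T3) High-dimensional expanders** [21], [22]. For each $w\ge4$ there are a constant $\Delta$ and an increasing sequence of integers $K$ with bounded consecutive ratios, with the following property. There is a family $\mathcal W$ of $w$-subsets of $\{1,\dots,K\}$ covering each point between $1$ and $\Delta$ times. For $1\le t\le w/4$, draw $W\in\mathcal W$, then a $t$-subset $T\subset W$, then $W'\in\mathcal W$ containing $T$, all uniformly. Let $W''$ be an independent copy of $W$. Every vector-valued map $\beta$ on $\mathcal W$ satisfies
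$$\mathbb E|\beta_W-\beta_{W''}|^2\le 2\,\mathbb E|\beta_W-\beta_{W'}|^2.\tag{2}$$
Indeed, the links of the complexes of [21] have second eigenvalue at most $\lambda$, with $\lambda$ as small as desired. By [22], the walk on $i$-sets through $(i-1)$-sets has second eigenvalue at most $1-1/i+i\lambda$. The product over $t<i\le w$ tends to $t/w$ as $\lambda\to0$, so it can be made at most $1/2$.

**(T4) Codes** [23]. There are binary codes, encodable in polynomial time, with relative distance at least an absolute constant $2\gamma_0>0$.

## 3. CHARACTERIZATION OF THE POWER OF CONSTRAINTS

The first subsection shows that constraints give little when they are much fewer than the observations. The second constructs a polytope with two properties: it has small entropy, and some of its points cannot be predicted efficiently. The last two subsections prove these properties.

### 3.1 The case of few constraints

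**Theorem 3.1.** *In the discrete case, for any $m$ constraints, the empirical distribution $\hat p_n$ satisfies*
$$\sup_{p\in S}\mathbb E\|\hat p_n-p\|_1\le 88\,R_n(S)+2\sqrt{(m+1)/n}.\tag{3}$$

PROOF Fix $p\in S$ and discard the points where $p$ vanishes. Put $a_x=\frac12\min(p_x,\sqrt{p_x/n})$. Then $\mathbb E\|\hat p_n-p\|_1\le4\sum a_x$.

Let $V$ be the space of vectors $u$ such that $(p_x+a_xu_x)_x$ has mass one and satisfies the constraints. Its codimension is at most $m+1$. If $\Pi$ is the orthogonal projection on $V$, the Schwarz inequality gives
$$\sum_x a_x(1-\Pi_{xx})\le\tfrac12\sqrt{(m+1)/n}.\tag{4}$$

For $u\in V$ with $\|u\|_\infty\le1$, the vector $(p_x+a_xu_x)_x$ lies in $S$ and is at least $p/2$. The Fisher information of the sample in any unit direction $v\in V$ is thus at most $1/2$.

On this part of $V$, take the prior density $\lambda(u)\propto\prod_x\cos^2(\pi u_x/2)$. Unless $u_x$ vanishes on $V$, its marginal density is $\cos^2(\pi u_x/2)$ times an even function, which is log-concave by Prékopa's theorem. Both factors decrease with $|u_x|$. Chebyshev's association inequality therefore gives $\mathbb E\cos^{-2}(\pi u_x/2)\le2$. Since $\lambda$ and its gradient vanish on the boundary,
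$$\mathbb E(\partial_v\log\lambda)^2=-\mathbb E\,\partial_v^2\log\lambda=\frac{\pi^2}{2}\sum_x v_x^2\,\mathbb E\cos^{-2}(\pi u_x/2)\le\pi^2 .$$

When $\Pi_{xx}>0$, apply the van Trees inequality [24] in the direction of the projection on $V$ of the $x$-th basis vector. For this direction $v_x^2=\Pi_{xx}$. Any estimator then satisfies $\mathbb E(\hat u_x-u_x)^2\ge\Pi_{xx}/11$. We may clip $\hat u_x$ to $[-1,1]$, so $\mathbb E|\hat u_x-u_x|\ge\Pi_{xx}/22$. Hence $\sum a_x\Pi_{xx}\le22R_n(S)$. Together with (4), this proves (3). ∎

Suppose that some estimator has risk $\varepsilon$ with $n_0$ observations. Then $\hat p_n$ has risk at most $90\varepsilon$ as soon as $n\ge\max(n_0,(m+1)/\varepsilon^2)$. An $L^1$-nearest point of $S$, found by linear programming, at most doubles this risk.

### 3.2 The general case: construction of a polytope

For functions on a finite set $\Omega$, let $\|\cdot\|$ be the $L^2$ norm for the uniform probability.

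**Proposition 3.2.** *Assume that one-way functions exist, and let $\varepsilon,\delta\in(0,1)$. For every large $N$ there are:*

- *a set $\Omega$ with $N/2\le|\Omega|\le N$;*
- *a polytope $P$ in at most $N$ variables, defined by $y\ge0$ and at most $N$ equations with coefficients in $\{0,\pm1\}$, on which $y_v\le1$ and $\sum_v y_v$ is constant;*
- *a linear map $y\mapsto\theta_y$ with coefficients in $\{0,\pm1\}$, sending $P$ into $[-1,1]^\Omega$;*
- *a point $y_\kappa\in P$, computed from uniform bits $\kappa$ by a polynomial-size circuit, with $\theta_\kappa:=\theta_{y_\kappa}\in\{\pm1\}^\Omega$.*

*They have the following properties.*

*(a) There is a set $\mathcal N\subset[-1,1]^\Omega$ with $\log|\mathcal N|\le N^\delta$ such that every $\theta_y$, $y\in P$, is within $\varepsilon$ of $\mathcal N$.*

*(b) Let $\Gamma$ be a random subset of $\Omega$ with $\mathbb P(\Gamma'\subset\Gamma)\le N^{-\delta|\Gamma'|}$ for every $\Gamma'\subset\Omega$. Let $\omega\in\Omega$ be uniform, with $\Gamma,\omega,\kappa$ independent. For every fixed $c$,*
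$$\mathbb E_{\Gamma,\omega}\max_{\mathsf C}\ \mathbb P_\kappa\big(\mathsf C(\theta_\kappa|_\Gamma)=\theta_\kappa(\omega)\big)\le\tfrac12+o(1),$$
*where the maximum is over circuits of size $N^c$.*

The proof occupies the rest of Section 3. Bits are written $\pm1$.

**Constants.** Let $r\ge2/\delta$ be an even integer, and put
$$L=\lceil850/\varepsilon^2\rceil,\qquad \gamma=\frac{\gamma_0}{rL},\qquad A_0=\frac{2qrL(rL+2)}{\alpha},\qquad A=\frac{2A_0}{\gamma_0}.$$
Choose integers $\Lambda\ge2$ and $t_0$ such that
$$e^{-2\Lambda}+4(1+A)/\Lambda\le1/L,\qquad(1-2\gamma)^{t_0}\le1/(4L).\tag{5}$$
Let $\mathcal L=\{t_0\Lambda^{2i}\mid1\le i\le L\}$ and $t_*=\max\mathcal L$, and put
$$w=4t_*^2,\qquad M=2t_*L^{t_*+1},\qquad R=Mt_*+q+r+1 .$$
None of these depends on $N$. Take $K\asymp N^{1-\delta/4}$ and $\mathcal W$ from (T3). The elements $b$ of $\{1,\dots,K\}$ are called *blocks*. Finally let $k=\lceil N^\xi\rceil$, where $\xi>0$ is fixed below.

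**Layers.** The key is $\kappa=(\kappa_1,\dots,\kappa_L)$, with $\kappa_j=(u_j,\rho_j)$ as in (T1). The *tag* of layer $j$ is
$$\tau_j=(\kappa_1,\dots,\kappa_{j-1},\mathrm{Com}(u_j;\rho_j)).$$
There are $\exp(O(k^2))$ possible tags.

By induction on $j$, we attach to each pair $(b,j)$ some Boolean variables, some tests, and *honest values* for the variables. The honest values are computed from $\kappa_1,\dots,\kappa_j$ by circuits of size $\mathrm{poly}(k)$. The *transcript* of $(b,j)$ is the list of variables read by its tests, one test after another.

Suppose that the layers below $j$ are defined. Take $B_j=\mathrm{poly}(k)$ exceeding the lengths of their transcripts, of $(\kappa_1,\dots,\kappa_j)$, and of the codeword of $\tau_j$ given by (T4). Repeat each transcript and the codeword cyclically up to length $B_j$. Each entry keeps at least half of its relative weight. In particular, the repeated codewords $c_j(\tau)$ have relative distance at least $\gamma_0$.

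The *message* of $(b,j)$ consists of $c_j(\tau_j)$, followed by the honest values of the repeated transcripts of $(b,1),\dots,(b,j-1)$. Replace each of its $jB_j$ bits by $r$ *shares*. The first $r-1$ shares are read from fresh positions of $F_{u_j}(b)$. The last one makes the product of the shares equal to the bit. Since $\tau_j$ determines $u_j$, the resulting string depends only on $b$ and $\tau_j$. Denote it by $Z_{b,j}(\tau_j)$.

If two message bits differ, at least one of their shares differs. As $r$ is even, at least one share also agrees. The normalized scalar product therefore satisfies
$$|\langle Z_{b,j}(\tau),Z_{b,j}(\tau')\rangle|\le1-2\gamma\qquad\text{for tags }\tau\ne\tau'.\tag{6}$$

Introduce a string of variables $\sigma_j$, common to all blocks, and strings $z_{b,j}$, $\kappa_{b,j}$ belonging to block $b$. Their honest values are $c_j(\tau_j)$, $Z_{b,j}(\tau_j)$ and $(\kappa_1,\dots,\kappa_j)$. Consider the circuit which computes a tag $\tau$ from $\kappa_{b,j}$ and accepts $(\sigma_j,z_{b,j},\kappa_{b,j})$ exactly when
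$$\sigma_j=c_j(\tau)\quad\text{and}\quad z_{b,j}=Z_{b,j}(\tau).$$
Applying (T2) to this circuit gives the tests of $(b,j)$, their auxiliary variables, which belong to block $b$, and the honest values of the latter. This completes the induction.

A *check* is either a test, or the condition that an entry of a repeated transcript equals the product of its $r$ shares in the corresponding $z_{b,j}$. The honest assignment satisfies all checks.

**The polytope.** The *variables of* $W\in\mathcal W$ are the common variables and those of the blocks of $W$. A set $U$ is *local* if it consists of at most $R$ variables of a single $W$. The unknowns are $y_{U,x}\ge0$, for $U$ local and $x\in\{\pm1\}^U$. The equations state that:

- each $y_{U,\cdot}$ has total mass one;
- $y_{U',\cdot}$ is the marginal of $y_{U,\cdot}$ when $U'\subset U$;
- $y_{U,x}=0$ when $x$ violates a check whose variables lie in $U$.

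A point of $P$ is thus a consistent family of local probability laws. The point $y_\kappa$ consists of the Dirac masses at the honest assignment.

An element $\omega$ of $\Omega_0$ consists of a layer $j$, a length $t\in\mathcal L$, a set $W\in\mathcal W$, an ordering $b_1,\dots,b_w$ of $W$, and indices $i_1,\dots,i_w\in\{1,\dots,r\,L!\prod_j B_j\}$. Put
$$\theta_y(\omega)=\mathbb E_y\prod_{l=1}^{t}z_{b_l,j}(i_l),$$
where indices are reduced modulo the length of the string. We say that $\omega$ *reads* these $t$ variables and their blocks.

The numbers of unknowns and equations, and $|\Omega_0|$, are at most $Kk^{c_0}$ for a constant $c_0$ independent of $\xi$. Fix $\xi$ with $c_0\xi<\delta/4$ and $2\xi<\delta$. These numbers are then at most $N$. Let $\Omega$ consist of $\lfloor N/|\Omega_0|\rfloor$ copies of $\Omega_0$.

### 3.3 Entropy of the polytope

PROOF OF (a) Fix $y\in P$. In the first three steps we also fix $W\in\mathcal W$. For a pair $(j,t)$, let $I$ be a tuple of $t$ independent uniform choices among the variables of the strings $z_{b,j}$, $b\in W$. Let $\theta(I)$ be the expectation of their product under $y$. Let $\psi_\tau(I)$ be the product of the corresponding entries of the strings $Z_{b,j}(\tau)$.

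*Step 1: an almost deterministic layer certifies the layers below it.* Consider any consistent family of laws on the sets of at most $q+r+1$ variables of $W$, satisfying the checks. For a variable $v$, let $\mu_v$ be its mean and $\bar v$ a most probable value. Put
$$e_v=\mathbb P(v\ne\bar v)=(1-|\mu_v|)/2 .$$
Let $e_{b,j}$ be the average of $e_v$ over $z_{b,j}$, and $e_j$ the average of $e_{b,j}$ over $b\in W$.

If the rounded values $\bar v$ fail a test, the $e_v$ of its variables sum to at least one. Moreover, the $e_v$ of a transcript entry is at most the sum of those of its shares. For $j<j'$, the fraction of tests of $(b,j)$ failed by the rounded values is therefore at most
$$\frac{2q}{B_{j'}}\sum_{v\in z_{b,j'}}e_v\le2qrL\,e_{b,j'} .$$
The circuit of $(b,j)$ has at most $(rL+2)B_j$ inputs. By (T2), there is a tag $\tau^b$ such that $\bar\sigma_j$ and $\bar z_{b,j}$ are within relative distance $A_0e_{b,j'}$ of $c_j(\tau^b)$ and $Z_{b,j}(\tau^b)$ respectively.

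Let $\tau$ be a tag whose codeword is nearest to $\bar\sigma_j$. It does not depend on $b$. If $\tau^b\ne\tau$, then $\gamma_0\le2A_0e_{b,j'}$, that is $Ae_{b,j'}\ge1$. In all cases, $\bar z_{b,j}$ is within $Ae_{b,j'}$ of $Z_{b,j}(\tau)$.

The average distance between $\mu_v$ and the corresponding entry of $Z_{b,j}(\tau)$ is thus at most $2e_j+2Ae_{j'}$. Telescoping the product, and bounding a square by twice the absolute value, we get
$$\mathbb E_I\Big(\prod_{v\in I}\mu_v-\psi_\tau(I)\Big)^2\le4t(e_j+Ae_{j'}).\tag{7}$$

*Step 2: few pairs $(j,t)$ are exceptional.* If $te_j\ge\Lambda$, then
$$\mathbb E_I\prod_{v\in I}\mu_v^2\le(1-2e_j)^t\le e^{-2\Lambda}.$$
If $te_j\le1/\Lambda$ and $te_{j'}\le1/\Lambda$ for some $j'>j$, the bound (7) is at most $4(1+A)/\Lambda$.

At most $2L$ of the $L^2$ pairs remain. Indeed, for each $j$ at most one $t\in\mathcal L$ satisfies $1/\Lambda<te_j<\Lambda$. For each $t$, at most one $j$ is the largest with $te_j\le1/\Lambda$. For these pairs, approximation by $0$ has error at most one. By (5),
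$$\frac1{L^2}\sum_{j,t}\ \min_{\psi\in\{0\}\cup\{\psi_\tau\}_\tau}\mathbb E_I\Big(\prod_{v\in I}\mu_v-\psi(I)\Big)^2\le\frac3L.\tag{8}$$

*Step 3: conditioning.* Choose variables $v_1,v_2,\dots$ independently. Each is obtained by drawing a uniform layer $j$, then a uniform variable of the strings $z_{b,j}$, $b\in W$. For $l\le Mt_*$, let $h_l$ be the conditional entropy under $y$ of $v_{l+1}$ given $v_1,\dots,v_l$, averaged over these choices. This sequence is non-increasing and lies in $[0,1]$. Hence $h_l-h_{l+t_*}\le1/M$ for some $l\le(M-1)t_*$.

Condition on the choice and the values of $v_1,\dots,v_l$. By the choice of $R$, Steps 1 and 2 apply to the conditional laws. Let $\mu$ now denote the conditional means. For $t\le t_*$, the mean Kullback–Leibler divergence between the conditional law of $(v_{l+1},\dots,v_{l+t})$ and the product of its marginals is
$$\sum_{i=0}^{t-1}(h_l-h_{l+i})\le t_*/M .$$
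These $t$ variables all belong to layer $j$ with probability $L^{-t}$. Pinsker's inequality then gives, for every $(j,t)$,
$$\mathbb E\Big(\mathbb E_y\Big[\prod_{v\in I}v\;\Big|\;v_1,\dots,v_l\Big]-\prod_{v\in I}\mu_v\Big)^2\le\frac{2t_*L^{t}}{M}\le\frac1L.\tag{9}$$

Average the minimizers in (8) over the conditioning. This gives, for each $(j,t)$, a convex combination of $0$ and the $\psi_\tau$. By (8), (9) and Jensen's inequality, its squared distance to $\theta$ is at most $8/L$ on average over $(j,t)$.

The blocks of $I$ are distinct with probability at least $1/2$, so conditioning on this event at most doubles the error. Next, replace the convex combination by an average of $L$ independent draws from it. This adds at most $1/L$ to the expected squared error (Maurey's argument [25]).

For a $t$-set $T\subset W$, let $\|\cdot\|_T$ be the $L^2$ norm when $I$ has one uniform variable of $z_{b,j}$ for each $b\in T$. Write $\psi_\beta=\sum_\tau\beta(\tau)\psi_\tau$. For each $(j,t)$ and each $W$, we have obtained a vector $\beta_W$ with entries in $\{0,1/L,\dots,1\}$ and sum at most one, such that
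$$D_{j,t}:=\mathbb E_{W,T}\|\theta-\psi_{\beta_W}\|_T^2\quad\text{satisfies}\quad\frac1{L^2}\sum_{j,t}D_{j,t}\le\frac{17}L.\tag{10}$$

*Step 4: one vector for all $W$.* Fix $(j,t)$. By (5) and (6), $|\langle\psi_\tau,\psi_{\tau'}\rangle_T|\le1/(4L)$ for $\tau\ne\tau'$. The difference of two vectors $\beta,\beta'$ of the above kind has at most $2L$ nonzero entries. Hence, for every $T$,
$$\tfrac12|\beta-\beta'|^2\le\|\psi_\beta-\psi_{\beta'}\|_T^2\le\tfrac32|\beta-\beta'|^2.\tag{11}$$

Draw $(W,T,W')$ as in (T3). The pairs $(W,T)$ and $(W',T)$ have the same law, and the values of $\theta$ on $T$ do not depend on $W$. Therefore $\mathbb E|\beta_W-\beta_{W'}|^2\le8D_{j,t}$. By (2), some fixed $W''$ satisfies $\mathbb E|\beta_W-\beta_{W''}|^2\le16D_{j,t}$. Using (11) again,
$$\mathbb E_{W,T}\|\theta-\psi_{\beta_{W''}}\|_T^2\le2D_{j,t}+48D_{j,t}=50D_{j,t}.$$

Taking this approximation for each $(j,t)$ defines a function in $[-1,1]^\Omega$. By (10), its squared distance to $\theta_y$ is at most $850/L\le\varepsilon^2$. It is described by at most $L^3$ tags. There are $\exp(O(k^2))\le\exp(N^\delta)$ such functions, which proves (a). ∎

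### 3.4 Unpredictability

PROOF OF (b) Each block is read by at most $D=N\Delta w/K=O(N^{\delta/4})$ elements of $\Omega$. Call $(\Gamma,\omega)$ *good* if each block is read by at most $r-1$ elements of $\Gamma$, and no element of $\Gamma$ reads a block read by $\omega$. Since $r\ge2/\delta$, the probability of the contrary is at most
$$K(DN^{-\delta})^r+wDN^{-\delta}=o(1).$$

Fix a good pair and consider the variables read by $\Gamma\cup\{\omega\}$. There are at most $r-1$ of them in each block. Let $\mathsf H_j$ be their law when those of layers $1,\dots,j$ take their honest values and the others are independent uniform signs. We claim that $\mathsf H_j$ and $\mathsf H_{j-1}$ are indistinguishable.

In $\mathsf H_j$, the key $\kappa_j$ is used only in layer $j$, through $\mathrm{Com}(u_j;\rho_j)$ and $F_{u_j}$. The transcripts in the messages of this layer depend only on the lower keys. By (T1), applied with $u_j$ and the lower keys fixed, we may replace $\mathrm{Com}(u_j;\rho_j)$ by $\mathrm{Com}(0;\rho_j)$ in the messages. After this change, $u_j$ is used only through evaluations of $F_{u_j}$, which we may replace by a random function. The shares of different message bits are then conditionally independent, and any $r-1$ shares of one bit are uniform, whatever the messages. The law obtained is exactly $\mathsf H_{j-1}$.

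These reductions have size $\mathrm{poly}(N)=\mathrm{poly}(k)$. As (T1) holds against arbitrary circuit families, the advantages tend to zero uniformly over good pairs and circuits of size $N^c$. Since $L$ is constant, the true law $\mathsf H_L$ is indistinguishable from $\mathsf H_0$. Under $\mathsf H_0$, the product read by $\omega$ is a uniform sign independent of those read by $\Gamma$. This proves (b), and Proposition 3.2. ∎

## 4. APPLICATIONS

We now turn the polytope into constraints on a density. Both upper bounds use the following standard selection lemma.

**Lemma 4.1.** *Let $\theta$ be within $\varepsilon$ of a finite subset $\mathcal N$ of a Hilbert space. For $\psi\in\mathcal N$, let $Y_\psi$ be an average of $n$ i.i.d. variables with mean $\langle\theta,\psi\rangle$, bounded by $B$ in absolute value. A minimizer $\hat\psi$ of $\|\psi\|^2-2Y_\psi$ satisfies*
$$\mathbb E\|\hat\psi-\theta\|^2\le\varepsilon^2+4B\sqrt{2\log(2|\mathcal N|)/n}.$$

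PROOF Comparison with a nearest point gives $\|\hat\psi-\theta\|^2\le\varepsilon^2+4\max_\psi|Y_\psi-\langle\theta,\psi\rangle|$. Hoeffding's maximal inequality bounds the expected maximum. ∎

### 4.1 Application to discrete distributions

**Theorem 4.2.** *The following statements are equivalent.*

*(i) One-way functions exist.*

*(ii) For all $\varepsilon,\delta\in(0,1)$ and all large $m$, there is a set $S$ of probability vectors on at most $m$ points, defined by at most $m$ linear equations with rational coefficients of $O(\log m)$ bits. There is also a random $p_\kappa\in S$, computed from uniform bits $\kappa$ by a polynomial-size circuit. They satisfy*
$$R_n(S)\le\varepsilon\qquad\text{for } n\ge m^\delta,$$
*while every efficient estimator using $n\le m^{1-\delta}$ observations from $p_\kappa$ has*
$$\mathbb E\|\hat p-p_\kappa\|_1\ge1-o(1).$$

PROOF Assume (i). Apply Proposition 3.2 with $\varepsilon/2$, $\delta/2$ and $N=\lfloor m/3\rfloor$. The sample space has two points $(\omega,\pm)$ for each $\omega\in\Omega$, and one point $v$ for each unknown of $P$. For $\psi\in[-1,1]^\Omega$, put $\pi_\psi(\omega,\pm)=(1\pm\psi(\omega))/(2|\Omega|)$. For $y\in P$, put
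$$p_y(v)=N^{-3}y_v,\qquad p_y(\omega,\pm)=(1-\nu)\,\pi_{\theta_y}(\omega,\pm),$$
where $\nu=N^{-3}\sum y_v\le N^{-2}$ is constant. Among probability vectors, $S=\{p_y\mid y\in P\}$ is defined by at most $3N$ equations. Let $p_\kappa=p_{y_\kappa}$.

For the upper bound, score an observation $(\omega,\pm)$ by $\pm\psi(\omega)/(1-\nu)$, and any other observation by $0$. The mean score is $\langle\theta_y,\psi\rangle$. For $n\ge m^\delta$, Lemma 4.1 gives $\mathbb E\|\hat\psi-\theta_y\|\le\varepsilon/2+o(1)$, uniformly in $y$. Since $\|\pi_{\hat\psi}-p_y\|_1\le\|\hat\psi-\theta_y\|+2\nu$, we obtain $R_n(S)\le\varepsilon$.

For the lower bound, the sample is within $n\nu=o(1)$ in total variation of $(\omega_i,\theta_\kappa(\omega_i))_{i\le n}$, with independent uniform $\omega_i$. The set $\Gamma=\{\omega_1,\dots,\omega_n\}$ satisfies $\mathbb P(\Gamma'\subset\Gamma)\le(n/|\Omega|)^{|\Gamma'|}$, so property (b) applies.

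Let $\hat\theta(\omega)$ be $|\Omega|(\hat p(\omega,+)-\hat p(\omega,-))$, clipped to $[-1,1]$. Predict $+1$ with probability $(1+\hat\theta(\omega))/2$. Once all randomness other than $\kappa$ is fixed, this predictor is a polynomial-size circuit with input $\theta_\kappa|_\Gamma$. Hence $\mathbb E\,\hat\theta(\omega)\theta_\kappa(\omega)\le o(1)$, and
$$\mathbb E\|\hat p-p_\kappa\|_1\ge\mathbb E|\hat\theta(\omega)-\theta_\kappa(\omega)|-2\nu=1-\mathbb E\,\hat\theta(\omega)\theta_\kappa(\omega)-2\nu\ge1-o(1).$$

Conversely, assume (ii) with $\varepsilon=1/8$ and $\delta=1/3$, and take $n=\lceil m^{1/3}\rceil$. Let $\Phi$ be a polynomial-size circuit which maps uniform bits $U$, including $\kappa$, to an $n$-sample $X$ from $p_\kappa$, up to $o(1)$ in total variation.

Suppose that, for infinitely many $m$, a polynomial-size circuit computes $U'$ from $X$ so that $(U',X)$ is within $1/8$ of $(U,X)$ in total variation. Let $\kappa'$ be the key contained in $U'$. Compare both $p_{\kappa'}$ and $p_\kappa$ with a nearly minimax estimator based on $X$, in the metric $\min(2,\|\cdot\|_1)$. This yields
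$$\mathbb E\|p_{\kappa'}-p_\kappa\|_1\le2\varepsilon+2/8+o(1)=1/2+o(1),$$
contrary to (ii). Thus no such circuits exist, which means that $\Phi$ is distributionally one-way. By the theorem of Impagliazzo and Luby [26], this implies (i). ∎

In the construction, the fixed guess $\pi_0$ has error $1+o(1)$, so efficient estimators gain nothing from the data. The exponent is optimal: for $\varepsilon\le1/400$, Theorem 3.1 gives the empirical distribution a risk below $1/2$ with $64(m+1)$ observations.

### 4.2 Application to smooth densities

A kernel estimator of order $\ell$ is efficient, and it reaches $L^2$ risk $\eta$ on $\mathcal F$ with $O(\eta^{-2-d/s})$ observations [27]. Its projection on a closed set (1) does at least as well. The next result shows that this exponent can be optimal among efficient estimators while being far from the statistical one.

**Theorem 4.3.** *Assume that one-way functions exist. Let $d\ge1$, $s>0$, $\varepsilon,\delta\in(0,1)$, and let $H$ exceed a constant depending on $s$ and $d$. For every small $\eta>0$, there is a set $S\subset\mathcal F$ defined by $m=O(\eta^{-d/s})$ linear constraints, with the following properties.*

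*(a) Some estimator has $\sup_{g\in S}\mathbb E\|\hat f-g\|_2\le\varepsilon\eta$ with $n=\lceil\eta^{-2-\delta}\rceil$ observations.*

*(b) Every efficient estimator using $n\le\eta^{-2-d/s+\delta}$ observations has $\sup_{g\in S}\mathbb E\|\hat f-g\|_1\ge\eta$, for all small $\eta$.*

*The $f_i$ are piecewise polynomial, and the constraints have a description of length polynomial in $1/\eta$.*

PROOF Fix a $C^{\ell+1}$ density $f_0$ supported in $[0,1]^d$, piecewise polynomial on dyadic boxes with rational coefficients. Choose it equal to $1$ on a dyadic cube $Q_0$ and to $0$ on a dyadic cube $Q_1\subset[0,1]^d$ of the same size. Let $\varphi(x)=\prod_i(4x_i(1-x_i))^{\ell+2}$ on the unit cube and $0$ elsewhere, and put $c_1=|Q_0|\,\|\varphi\|_1/10$.

Let $h$ be the smallest power of two with $h^s\ge2\eta/c_1$. Let $a$ be the power of two in $(h^s/2,h^s]$. Then $a\asymp\eta$ and $c_1a\ge\eta$. Cut each of $Q_0$ and $Q_1$ into $2N$ cells of side $h$, so that $N\asymp\eta^{-d/s}$. Apply Proposition 3.2 with a small constant $\varepsilon'$ and with $\delta'=\min(1/2,\delta s/(3d))$.

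Give each $\omega\in\Omega$ two cells of $Q_0$, and each unknown $v$ one cell $C_v$ of $Q_1$. Let $\varphi_\omega^\pm$ and $\varphi_v$ be the copies of $\varphi$, of height one, on these cells. With $\zeta=a^3/N$, set
$$G_\psi=\sum_\omega\psi(\omega)(\varphi_\omega^+-\varphi_\omega^-),\qquad g_y=(1-\nu)f_0+aG_{\theta_y}+\zeta\sum_vy_v\varphi_v .$$
Here $\nu\le\zeta$ is the mass of the last sum, which is constant on $P$. The bumps are disjoint and have amplitude at most $h^s$. Hence $g_y\in\mathcal F$ for $y\in P$, provided that $H$ is large enough.

*The constraints.* Put $y_v(g)=\int_{C_v}g\,\big/\,(\zeta\int\varphi_v)$. We require that $y(g)$ satisfy the equations of $P$. We also require that $g-g_{y(g)}$ be orthogonal to the polynomials of degree at most $\ell$ on each cube of the grid of mesh $h/J$ in $[0,1]^d$, where $J$ is a fixed power of two. These are $O(N)$ constraints of the form (1), and every $g_y$, $y\in P$, satisfies them.

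Conversely, let $g\in S$. The positivity of $g$ gives $y(g)\ge0$, hence $y(g)\in P$. On each small cube, $g-g_{y(g)}$ is orthogonal to its own Taylor polynomial of degree $\ell$. Therefore
$$\|g-g_{y(g)}\|_2\le C(s,d)\,H(h/J)^s.\tag{12}$$

*Upper bound.* We have $\|G_\psi\|_2\le\|\psi\|$. For $J$ large, (12) shows that $(g-f_0)/a$ is within $2\varepsilon'$ of $\{G_\psi\mid\psi\in\mathcal N\}$. Since $\int G_\psi f_0=0$, Lemma 4.1 applies to the variables $G_\psi(X_i)/a$, with $B=1/a$. As $N^{\delta'}=o(na^2)$, the estimator $f_0+aG_{\hat\psi}$ has $L^2$ risk at most $3\varepsilon'a$ for small $\eta$. This is at most $\varepsilon\eta$ for a suitable $\varepsilon'$.

*Lower bound.* Take $g=g_{y_\kappa}$ and $\tilde g=f_0+aG_{\theta_\kappa}$. Then $\|g-\tilde g\|_1\le2\zeta$ and $n\zeta\to0$. Up to $o(1)$ in probability, we may draw the sample from
$$\tilde g=\Big[f_0-\sum_\omega(\varphi_\omega^++\varphi_\omega^-)\Big]+\sum_\omega\Big[(1+a\theta_\kappa(\omega))\varphi_\omega^++(1-a\theta_\kappa(\omega))\varphi_\omega^-\Big].$$
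This is a mixture whose weights do not depend on $\kappa$. Draw the component labels first, and let $n_\omega$ be the number of labels equal to $\omega$.

The two possible laws of component $\omega$ have Kullback–Leibler divergence $a\log\frac{1+a}{1-a}\le4a^2$. By Pinsker's inequality, the two corresponding $n_\omega$-samples can be coupled so as to differ with probability at most $a\sqrt{2n_\omega}$. Draw both versions, independently over $\omega$ and independently of $\kappa$. Let $\Gamma$ be the set of $\omega$ for which they differ. The counts are multinomial, so $\mathbb E\prod_{\omega\in\Gamma'}n_\omega\le(n/|\Omega|)^{|\Gamma'|}$. Consequently,
$$\mathbb P(\Gamma'\subset\Gamma)\le\big(a\sqrt{2n/|\Omega|}\big)^{|\Gamma'|}\le N^{-\delta'|\Gamma'|},$$
because $a\sqrt{2n/|\Omega|}=O(\eta^{\delta/2})$.

Now draw a uniform $\omega$ and a point $x$ with density proportional to $\varphi_\omega^+$. Predict $\theta_\kappa(\omega)$ by the sign of $\hat f(x)-1$. Once all draws other than $\kappa$ are fixed, the sample is obtained by selecting versions according to $\theta_\kappa|_\Gamma$. The prediction is thus a polynomial-size circuit with this input. By Proposition 3.2(b), it is wrong with probability at least $1/2-o(1)$.

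When the prediction is wrong, $|\hat f(x)-\tilde g(x)|\ge a\varphi_\omega^+(x)$. As $|\Omega|h^d\ge|Q_0|/4$, we conclude that for small $\eta$,
$$\mathbb E\|\hat f-g\|_1\ge\big(\tfrac12-o(1)\big)\,a\,|\Omega|\,h^d\,\|\varphi\|_1-2\zeta\ge c_1a\ge\eta .\qquad∎$$

## 5. CONCLUSION

A list of $m$ linear constraints can contain information that no efficient estimator is able to use. On a finite set, this loss is always repaired, up to a constant factor in the error $\varepsilon$, by $O(m/\varepsilon^2)$ observations. If one-way functions exist, the exponent of $m$ cannot be lowered. This assumption is also necessary when the hard distributions can be sampled efficiently. Under the same assumption, for Hölder densities of any smoothness, no efficient method improves the exponent of the projected kernel estimator for all constraints, even when the optimal sample size is nearly parametric. It remains open whether the constant $\varepsilon$ in Proposition 3.2 can be replaced by a negative power of $N$.

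## REFERENCES

[1] C. Musso and N. Oudjane, "L²-density estimation under constraints," *Proc. EUSIPCO*.

[2] L. Gajek, "On improving density estimators which are not bona fide functions," *Ann. Statist.* 14, 1986.

[3] P. Hall and B. Presnell, "Density estimation under constraints," *J. Comput. Graph. Statist.* 8, 1999.

[4] S. Shrotriya and M. Neykov, "Revisiting Le Cam's equation: exact minimax rates over convex density classes," arXiv:2210.11436.

[5] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Ann. Statist.* 37, 2009.

[6] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Statist.* 42, 2014.

[7] M. Neykov, "Polynomial-time near-optimal estimation over certain type-2 convex bodies," arXiv:2512.22714.

[8] A. Javanmard and L. Zhang, "The minimax risk of truncated series estimators for symmetric convex polytopes," arXiv:1201.2462.

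[9] S. Decatur, O. Goldreich and D. Ron, "Computational sample complexity," *SIAM J. Comput.* 29, 1999.

[10] R. Servedio, "Computational sample complexity and attribute-efficient learning," *J. Comput. System Sci.* 60, 2000.

[11] J. Kilian, E. Petrank and G. Tardos, "Probabilistically checkable proofs with zero knowledge," *Proc. STOC*, 1997.

[12] H. Sherali and W. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.* 3, 1990.

[13] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *Proc. FOCS*, 2011.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[15] I. Dinur and T. Kaufman, "High dimensional expanders imply agreement expanders," *Proc. FOCS*, 2017.

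[16] I. Dinur, P. Harsha, T. Kaufman, I. Livni Navon and A. Ta-Shma, "List decoding with double samplers," *Proc. SODA*, 2019.

[17] J. Håstad, R. Impagliazzo, L. Levin and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.* 28, 1999.

[18] O. Goldreich, S. Goldwasser and S. Micali, "How to construct random functions," *J. ACM* 33, 1986.

[19] M. Naor, "Bit commitment using pseudorandomness," *J. Cryptology* 4, 1991.

[20] I. Dinur, "The PCP theorem by gap amplification," *J. ACM* 54, 2007.

[21] T. Kaufman and I. Oppenheim, "Construction of new local spectral high dimensional expanders," *Proc. STOC*, 2018. See also P. Harsha and R. Saptharishi, arXiv:1912.11225, Theorem 5.7.

[22] T. Kaufman and I. Oppenheim, "High order random walks: beyond spectral gap," *Combinatorica* 40, 2020.

[23] J. Justesen, "A class of constructive asymptotically good algebraic codes," *IEEE Trans. Inform. Theory* 18, 1972.

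[24] R. Gill and B. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli* 1, 1995.

[25] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'analyse fonctionnelle*, École Polytechnique, 1980–1981.

[26] R. Impagliazzo and M. Luby, "One-way functions are essential for complexity based cryptography," *Proc. FOCS*, 1989.

[27] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
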